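# THE COST OF UNKNOWN SCALINGS IN DETERMINISTIC ITERATIVE METHODS FOR SADDLE-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that diagonal scalings reduce the condition numbers of the positive definite leading block and of the Schur complement of a saddle-point system to $\kappa_1$ and $\kappa_2$. If the scalings are known, $O(\sqrt{\kappa_1\kappa_2}\,\log(1/\varepsilon))$ matrix-vector products give relative accuracy $\varepsilon$. We ask whether variable relaxation parameters can recover this rate when the scalings are unknown. We prove that every deterministic method based on matrix-vector products needs order $\kappa_1\kappa_2\log(1/\varepsilon)$ steps in the worst case, even if both diagonals have been normalized. The result holds in exact arithmetic, for $\kappa_1,\kappa_2$ and $1/\varepsilon$ above absolute constants, in dimensions polynomial in $\kappa_1,\kappa_2$ and $\log(1/\varepsilon)$. On normalized systems this order is attained without adapting the scalings at all. For positive definite systems with a given large bound on the optimally scaled condition number, we prove likewise that Jacobi-scaled conjugate gradients are worst-case optimal, up to a constant factor, among deterministic methods that use the diagonal and matrix-vector products. Together with a known randomized algorithm, this gives a polynomial gap between deterministic and randomized linear solvers at high accuracy.

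**Key words.** saddle-point, variable relaxation parameters, diagonal scaling, preconditioning, lower bounds

**AMS subject classifications.** 65F10, 65F35, 65Y20

## 1. Introduction

We are concerned with the iterative solution of

$$\begin{pmatrix} A & B \\ B^t & 0 \end{pmatrix}\begin{pmatrix} x \\ y \end{pmatrix}=\begin{pmatrix} f \\ g \end{pmatrix}, \tag{1.1}$$

where the $n\times n$ matrix $A$ is symmetric positive definite and the $n\times m$ matrix $B$ has full column rank. The Schur complement $C=B^tA^{-1}B$ is then positive definite. We write $\|v\|_G=(Gv,v)^{1/2}$, and inequalities between symmetric matrices refer to their quadratic forms.

The standard solvers for (1.1) combine a preconditioner for $A$ with one for $C$. They include the inexact Uzawa method [2], [5], the minimal residual method [15], and the conjugate gradient method of Bramble and Pasciak [1]. All are sensitive to the scaling of the preconditioners. Hu and Zou [8] proposed to let the iteration find the scaling, through two relaxation parameters computed from the current residuals. They proved convergence for every Schur complement preconditioner, under a one-sided scaling condition on the preconditioner for $A$. An analysis without that condition was given in [9].

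One parameter for each block is often too few. For the Stokes problem with variable viscosity, a good Schur complement preconditioner carries a weight that varies over the domain [7]. It is therefore natural to give each unknown its own parameter.

**Algorithm 1.1** (Uzawa algorithm with diagonal relaxation). Given $x_0$ and $y_0$, compute

$$x_{i+1}=x_i+\Omega_i\,[f-(Ax_i+By_i)],\qquad y_{i+1}=y_i+\Theta_i\,(B^tx_{i+1}-g),$$

where the diagonal matrices $\Omega_i$ and $\Theta_i$ are determined from the vectors computed so far.

Fixed preconditioners in factored form can be absorbed into $A$ and $B$ by a change of variables, so only the weights are displayed. Suppose that there are positive diagonal matrices $\hat A$ and $\hat C$ with

$$\hat A\le A\le\kappa_1\hat A,\qquad \hat C\le C\le\kappa_2\hat C. \tag{1.2}$$

If they are known, $O(\sqrt{\kappa_1\kappa_2}\log(1/\varepsilon))$ iterations suffice. The question is whether some rule for $\Omega_i$ and $\Theta_i$, combined with any acceleration, is equally fast without knowing them.

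Most earlier work on this question treats a single positive definite matrix whose optimally scaled condition number is $\kappa$. Van der Sluis [18] showed that scaling to unit diagonal, or Jacobi scaling, is optimal up to the largest number of nonzeros in a row. This says little about dense operators such as Schur complements. Jambulapati et al. [10] showed that Jacobi scaling gives condition number at most $\kappa^2$, and that this order can occur. They also gave a randomized algorithm that finds a nearly optimal scaling at the cost of about $\kappa^{3/2}$ products, and asked whether $\sqrt\kappa$ is possible. Convex optimization methods for the scaling are studied in [4], [14]. Deterministic rules that learn diagonal step sizes during the iteration are analyzed in [6], [11], and their bounds are linear in $\kappa$.

The classical lower bounds are of square-root type: $\sqrt\kappa$ for positive definite systems [3], [12], [13], and the square root of a product of two condition numbers for constrained problems [16], [17]. They hold even when the scaling is known, so they do not measure the cost of finding it.

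In this paper we determine that cost for deterministic methods based on matrix-vector products. For large $\kappa_1,\kappa_2$ and normalized diagonals, the worst-case number of steps over all dimensions has exact order

$$\kappa_1\kappa_2\log(1/\varepsilon).$$

Thus the whole square-root gain is lost, regardless of the memory and arithmetic spent on choosing parameters. For one positive definite matrix the exact order is $\kappa\log(1/\varepsilon)$. In particular, the question in [10] has a negative answer for deterministic methods of this kind.

The proof uses the resisting oracle of Nemirovsky and Yudin [13], in which a tridiagonal model is embedded in a large space while the method runs. The idea of slowing down the links of such a model goes back to [17]. An arbitrary embedding destroys diagonal scalings, however. The new ingredients are an embedding that preserves them while keeping them hidden, and models whose hidden scalings reduce each condition number to the order of its square root.

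Section 2 describes the methods and states the main results, which are proved in section 3. Section 4 shows what happens if the diagonals are not normalized.

## 2. Algorithm and main results

We first specify the methods under consideration. Arithmetic is exact throughout.

A *deterministic method of width $p$* is given $n,m,f,g,\kappa_1,\kappa_2$. In each step it selects $p$ pairs $\{u,v\}\in R^n\times R^m$ and receives $Au$, $Bv$ and $B^tu$ for each pair. After $T$ steps it returns $\{x_T,y_T\}$. The selected pairs and the output may be arbitrary functions of the data and the earlier answers. This covers Algorithm 1.1 with any deterministic rule, as well as inner iterations and full-memory, flexible and block Krylov methods. Methods for $Ax=f$ are defined in the same way.

Errors are measured in the norm

$$|||\{u,v\}|||=\bigl(\|u\|_A^2+\|v\|_C^2\bigr)^{1/2},$$

which is unaffected by scalings of the unknowns.

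We give the method the benefit of Jacobi scaling in advance. Let $\mathcal P(\kappa_1,\kappa_2)$ be the class of systems (1.1), of all sizes, which satisfy (1.2) for some positive diagonal $\hat A,\hat C$ and whose diagonal entries satisfy

$$A_{jj}=1,\qquad \tfrac12\le C_{jj}\le2\qquad\text{for all } j. \tag{2.1}$$

Let $\mathcal S(\kappa)$ be the class of systems $Ax=f$ with $A_{jj}=1$ and $\hat A\le A\le\kappa\hat A$ for some positive diagonal $\hat A$. The method is not told $\hat A$ or $\hat C$. Comparing diagonal entries in (1.2) shows that, on $\mathcal P(\kappa_1,\kappa_2)$,

$$\kappa_1^{-1}I\le A\le\kappa_1I,\qquad (2\kappa_2)^{-1}I\le C\le2\kappa_2I. \tag{2.2}$$

The following version of the method in [1] uses only bounds of this kind.

**Algorithm 2.1** (conjugate gradients with fixed scalings). Let $\lambda_1I\le A\le\lambda_2I$ and $\mu_1I\le C\le\mu_2I$, where $\lambda_1,\mu_1>0$, and put $\alpha=\lambda_1/2$.

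*Step* 1. Compute $x_0$ by $\lceil\sqrt{\lambda_2/\lambda_1}\,\rceil$ minimal residual iterations for $Ax=f$, starting from zero. Set $y_0=0$.

*Step* 2. Starting from $\{x_0,y_0\}$, apply the conjugate gradient method to

$$\mathcal M\begin{pmatrix}x\\y\end{pmatrix}\equiv\begin{pmatrix}Ax+By\\ \mu_1^{-1}B^t\bigl((A-\alpha I)x+By\bigr)\end{pmatrix}=\begin{pmatrix}f\\ \mu_1^{-1}(B^tf-\alpha g)\end{pmatrix}$$

in the inner product $[\{u,v\},\{u',v'\}]=((A-\alpha I)u,u')+\mu_1(v,v')$.

Our main results are the next two theorems. In both, $c_0$ is an absolute constant.

**Theorem 2.1.** *Let $\kappa_1,\kappa_2\ge6000$ and $T,p\ge1$. There are dimensions $n,m$, bounded by a fixed polynomial in $\kappa_1,\kappa_2,T,p$, with the following property. For every deterministic method of width $p$ with $T$ steps, some system of these dimensions in $\mathcal P(\kappa_1,\kappa_2)$ has a nonzero solution $\{x,y\}$ and satisfies*

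$$|||\{x-x_T,\,y-y_T\}|||\ \ge\ \frac17\exp\Bigl(-\frac{c_0T}{\kappa_1\kappa_2}\Bigr)\,|||\{x,y\}|||.$$

**Theorem 2.2.** *Let $\kappa\ge6000$ and $T,p\ge1$. There is a dimension $n$, bounded by a fixed polynomial in $\kappa,T,p$, with the following property. For every deterministic method of width $p$ with $T$ steps, some system of this dimension in $\mathcal S(\kappa)$ has a nonzero solution $x$ and satisfies*

$$\|x-x_T\|_A\ \ge\ \frac15\exp\Bigl(-\frac{c_0T}{\kappa}\Bigr)\,\|x\|_A.$$

The matching upper bound is essentially that of [1]. We include a proof in order to have it in the norm $|||\cdot|||$.

**Theorem 2.3.** *Put $\chi=\lambda_2\mu_2/(\lambda_1\mu_1)$. After $i$ iterations of Step 2 of Algorithm 2.1,*

$$|||\{x-x_i,\,y-y_i\}|||\le5\exp\Bigl(-\frac{i}{3\sqrt\chi}\Bigr)\,|||\{x,y\}|||.$$

**Corollary 2.4.** *Let $\kappa,\kappa_1,\kappa_2\ge6000$, $0<\varepsilon\le1/49$ and $p\ge1$. The least number of steps in which a deterministic method of width $p$ can guarantee relative error $\varepsilon$ is, up to absolute constant factors,*

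$$\kappa_1\kappa_2\log(1/\varepsilon)\quad\text{on }\mathcal P(\kappa_1,\kappa_2),\qquad\qquad \kappa\log(1/\varepsilon)\quad\text{on }\mathcal S(\kappa).$$

*These orders are attained by Algorithm 2.1 with the bounds (2.2) and by the conjugate gradient method, respectively.*

*Remark* 2.1. If $\hat A$ and $\hat C$ are known, Algorithm 2.1 can be applied to the rescaled system with $\chi=\kappa_1\kappa_2$. Not knowing them therefore costs a factor of at least order $\sqrt{\kappa_1\kappa_2}$. Since the dimensions in Theorem 2.1 are polynomial, it also excludes every deterministic bound $O((\kappa_1\kappa_2)^{1-\eta}\log^b(n/\varepsilon))$ with fixed $\eta>0$ and $b$.

*Remark* 2.2. On the class of all positive definite matrices with a given condition number, randomization saves at most a constant factor [3, Theorem 1.3]. The class $\mathcal S(\kappa)$ behaves differently. By [10, Theorem 1], a randomized algorithm finds, with probability $1-\delta$, a scaling with condition number at most $2\kappa$ at the cost of $O(\kappa^{3/2}\,\mathrm{polylog}(n\kappa/\delta))$ products. Take $\varepsilon=e^{-\kappa}$ and $\delta=1/10$. In a dimension polynomial in $\kappa$, that algorithm followed by conjugate gradients costs $O(\kappa^{3/2}\,\mathrm{polylog}\,\kappa)$ products. By Theorem 2.2, deterministic methods need order $\kappa^2$.

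*Remark* 2.3. One product yields the value and the gradient of $\frac12(Ax,x)-(f,x)$. Hence Theorem 2.2 applies to all deterministic first-order optimization methods, including those with adaptive coordinatewise step sizes.

## 3. Analysis of the convergence rate

We first construct model problems on weighted finite sets. We then embed them in Euclidean space and prove the theorems.

On a finite set with positive weights $w$ we use the inner product $(u,v)=\sum_jw(j)u(j)v(j)$. Adjoints are denoted by a star. Suppose that the set is ordered as $\{1,\dots,J,s\}$, with last node $s$. The case $J=0$ is allowed. With the convention $u(0)=0$, define vectors $h_0,\dots,h_J$ by

$$u^{(j)}\equiv(u,h_j)=\sum_{j'>j}w(j')\,\bigl(u(j')-u(j)\bigr),\qquad 0\le j\le J,$$

where the sum includes $s$. Thus $h_0=1$. For $j\ge1$, the vector $h_j$ vanishes before node $j$, equals $1$ after it, and has mean zero. Each $h_j$ is constant on the supports of the later ones, so these vectors form an orthogonal basis, the classical *Helmert basis*. Subtraction gives

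$$u^{(j-1)}-u^{(j)}=w(\{j,\dots,J,s\})\,\bigl(u(j)-u(j-1)\bigr),\qquad 1\le j\le J. \tag{3.1}$$

Let $L\ge2$ be an integer. A *cell of size $L$* is such an ordered set with $w(P)=w(s)=1$, where $P=\{1,\dots,J\}$, together with a quadratic form $e$ in the values on $P$ that satisfies

$$\max\{\|u\|_P^2,\ u(J)^2\}\le e(u)\le16L^2\|u\|_P^2,\qquad \|u\|_P^2\equiv\sum_{j\in P}w(j)u(j)^2. \tag{3.2}$$

We write $u^{\rm in}=u^{(0)}$ and $u^{\rm out}=u^{(J)}$. On a cell of size $L$, let $D$ be multiplication by $1$ on $P$ and by $L^{-2}$ at $s$. This is the scaling that will be hidden.

By (3.2), both $u^{\rm in}$ and $u^{\rm out}$ differ from $u(s)$ by at most $e(u)^{1/2}$. Consequently

$$(Du,u)\le3e(u)+2L^{-2}(u^{\rm in})^2 \tag{3.3}$$

and

$$e(u)+2(u^{\rm out})^2+3(u^{\rm in})^2\le11e(u)+10u(s)^2\le176L^2(Du,u). \tag{3.4}$$

The first lemma shows that the solution on a chain of cells decays slowly.

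**Lemma 3.1.** *Take $2k$ copies of a cell of size $L$. For $u=(u_1,\dots,u_{2k})$ define the self-adjoint operator $G$ by*

$$(Gu,u)=\sum_{l=1}^{2k}\Bigl[e(u_l)+(u_l^{\rm out}-u_{l+1}^{\rm in})^2+L^{-2}(u_l^{\rm in})^2\Bigr],\qquad u_{2k+1}^{\rm in}=0. \tag{3.5}$$

*Then $D/3\le G\le176L^2D$. Moreover, let $G\bar u=h$, where $h$ is the indicator function of the first cell. If $u$ vanishes on the last $k$ cells, then*

$$\|\bar u-u\|_G^2\ge\tfrac12\exp(-2\sqrt5\,k/L)\,\|\bar u\|_G^2. \tag{3.6}$$

*Proof.* The bounds on $G$ follow from (3.3) and (3.4).

On one cell, $u^{\rm in}-u^{\rm out}$ is a nonzero functional of the values on $P$. The maximum $\varrho$ of $(u^{\rm in}-u^{\rm out})^2/e(u)$ lies in $(0,4]$. Since $u(s)$ is free, the least value of $e(u)$ with $u^{\rm in}$ and $u^{\rm out}$ prescribed is $(u^{\rm in}-u^{\rm out})^2/\varrho$. Minimizing also over the $u_l^{\rm out}$, we find that the least value of (3.5) with prescribed $a_l=u_l^{\rm in}$ is

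$$Q(a)=\sum_{l}\Bigl[\frac{(a_l-a_{l+1})^2}{1+\varrho}+\frac{a_l^2}{L^2}\Bigr].$$

For $\nu\le2k$, let $\Gamma_\nu$ be the maximum of $2a_1-Q(a)$ subject to $a_l=0$ for $l>\nu$. Then $\|\bar u\|_G^2=\Gamma_{2k}$, and

$$\|\bar u-u\|_G^2=\Gamma_{2k}-\bigl(2u_1^{\rm in}-(Gu,u)\bigr)\ge\Gamma_{2k}-\Gamma_k.$$

Define $\eta>0$ by $2\cosh\eta=2+(1+\varrho)/L^2$, so that $\eta\le\sqrt5/L$, and put $\theta=\exp(-\eta)$. The Euler equations show that the maximizer is proportional to $\sinh((\nu+1-l)\eta)$, and that

$$\Gamma_\nu=\frac{(1+\varrho)\sinh\nu\eta}{\sinh(\nu+1)\eta-\sinh\nu\eta}=\frac{(1+\varrho)\theta}{1-\theta}\cdot\frac{1-\theta^{2\nu}}{1+\theta^{2\nu+1}}.$$

Hence $\Gamma_k/\Gamma_{2k}\le(1+\theta^{2k})^{-1}\le1-\theta^{2k}/2$, which gives (3.6). □

The *plain cell* of size $L$ has $J=L$, weights $w(j)=1/L$ on $P$, and

$$e(u)=L\sum_{j=1}^L\bigl(u^{(j-1)}-u^{(j)}\bigr)^2. \tag{3.7}$$

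The weight in (3.1) lies between $1$ and $2$. So $e(u)$ lies between one and four times $L\sum_j(u(j)-u(j-1))^2$. This last quantity is at least $\max_{j\in P}u(j)^2$ and at most $4L^2\|u\|_P^2$, which proves (3.2).

For plain cells, $G$ is tridiagonal in the Helmert basis. A Krylov method then needs about $L$ steps to cross one cell, and by (3.6) it must cross order $L$ cells to gain a constant factor. Yet $D^{-1}G$ has condition number only $O(L^2)$.

For saddle-point problems we nest this construction. A *rod* consists of $L$ plain cells of size $L$. For a function $u$ on a rod, list the coordinates $u_l^{(j)}$ consecutively as $\xi_1,\dots,\xi_r$, where $r=L(L+1)$, and put $\xi_0=\xi_{r+1}=0$.

For $1\le j<r$, let $\rho_j=1/L$ if $\xi_j$ and $\xi_{j+1}$ belong to the same cell, and let $\rho_j=1$ otherwise. These numbers have sum $\sigma=2L-1$. Put $\rho_0=\rho_r=\sigma$ and

$$F(u)=\sum_{j=0}^r\frac{(\xi_{j+1}-\xi_j)^2}{\rho_j},\qquad \Phi(z_0,\dots,z_r)=\min_{\mu\in R}\sum_{j=0}^r\rho_j(z_j-\mu)^2.$$

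**Lemma 3.2.** *On a rod, $\frac16(Du,u)\le F(u)\le176L^2(Du,u)$. For all real $z_0,\dots,z_r$,*

$$\max_u\Bigl[2\sum_{j=1}^r\xi_j(z_{j-1}-z_j)-F(u)\Bigr]=\Phi(z_0,\dots,z_r). \tag{3.8}$$

*Proof.* By (3.7),

$$F(u)=\sum_{l=1}^Le(u_l)+\sum_{l=1}^{L-1}(u_l^{\rm out}-u_{l+1}^{\rm in})^2+\frac{(u_1^{\rm in})^2+(u_L^{\rm out})^2}{\sigma},$$

so the upper bound follows from (3.4). The Cauchy–Schwarz inequality gives

$$2\max_j|\xi_j|\le\sum_{j=0}^r|\xi_{j+1}-\xi_j|\le(3\sigma F(u))^{1/2}.$$

Thus $(u_l^{\rm in})^2\le\frac32LF(u)$ for each $l$. Summing (3.3) over the $L$ cells gives the lower bound.

The differences $d_j=\xi_{j+1}-\xi_j$ range over all vectors with zero sum. The expression maximized in (3.8) equals $\sum_{j=0}^r(2z_jd_j-d_j^2/\rho_j)$. Its maximum is attained at $d_j=\rho_j(z_j-\mu)$, where $\mu$ is the $\rho$-weighted mean of the $z_j$. This proves (3.8). □

Let $K\ge2$ be a second integer. The *slow cell* has $J=Kr$. For $0\le a<K$ and $1\le j\le r$, its node $ar+j$ has weight $\rho_j/(2K\sigma)$. These weights have sum $1$. We put $w(s)=1$ and

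$$e(v)=\frac{2K}{\sigma}\sum_{a=0}^{K-1}\Phi_a,\qquad \Phi_a=\Phi\bigl(v(ar),\dots,v(ar+r)\bigr), \tag{3.9}$$

where $v(0)=0$ as before.

**Lemma 3.3.** *The slow cell is a cell of size $K$.*

*Proof.* Fix $a$, write $z_j=v(ar+j)$, and let $\mu$ be the minimizer in $\Phi_a$. Use the notation $|z|_\circ^2=\sigma^{-1}\sum_{j=1}^{r-1}\rho_jz_j^2$. Then

$$\Phi_a/\sigma=(z_0-\mu)^2+|z-\mu|_\circ^2+(z_r-\mu)^2.$$

By the triangle inequality, $|z_r|$ and $|z|_\circ$ are both at most $|z_0|+(2\Phi_a/\sigma)^{1/2}$. Starting from $v(0)=0$, we conclude that for every $a$ both are at most

$$\sum_{a'=0}^{K-1}(2\Phi_{a'}/\sigma)^{1/2}\le e(v)^{1/2}.$$

Now $\|v\|_P^2$ is the average of the $2K$ numbers $z_r^2$ and $|z|_\circ^2$, and $v(J)^2$ is one of them. This proves the first inequality in (3.2).

Taking $\mu=0$ gives $\sum_a\Phi_a\le4K\sigma\|v\|_P^2$. Hence $e(v)\le8K^2\|v\|_P^2$. □

We will assign a positive integer *level* to each Helmert vector, increasing along each ordered set. An operator is called *local* if its matrix entries vanish between Helmert vectors whose levels differ by more than one.

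**Lemma 3.4.** *Let $Y$ be the space of functions on $2k$ slow cells, and let $C_0$ be the operator (3.5) on $Y$, with size $K$ in place of $L$. Let $X$ be the space of functions on $2kK$ rods and $4k$ one-point sets of weight $1$, with $D=1$ on the latter. There are a self-adjoint $A_0:X\to X$, an operator $B_0:Y\to X$, and an assignment of levels such that*

(i) *$D/6\le A_0\le176L^2D$ and $B_0^*A_0^{-1}B_0=C_0$;*

(ii) *$A_0$ and $B_0$ are local, and the Helmert vectors of $Y$, taken cell by cell, have levels $1,2,3,\dots$.*

*Proof.* Attach $K$ rods and two one-point sets to the $l$th slow cell. For $u\in X$, list the coordinates on these rods consecutively as $\xi_{l,1},\dots,\xi_{l,J}$. Denote the values on the two points by $u_l'$ and $u_l''$.

Let $(A_0u,u)$ be the sum of $F$ over all rods plus $\sum_l[(u_l')^2+(u_l'')^2]$. Define

$$(B_0v,u)=\sum_{l=1}^{2k}\Bigl[\sqrt{\frac{2K}{\sigma}}\sum_{j=1}^J\xi_{l,j}\bigl(v_l(j-1)-v_l(j)\bigr)+u_l'\,(v_l^{\rm out}-v_{l+1}^{\rm in})+\frac{u_l''\,v_l^{\rm in}}{K}\Bigr].$$

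The bounds on $A_0$ follow from Lemma 3.2. In the formula

$$(B_0^*A_0^{-1}B_0v,v)=\max_u\,[2(B_0v,u)-(A_0u,u)],$$

the maximization separates over the rods and points. By (3.8) and (3.9), its value is $(C_0v,v)$. This proves (i).

Give the basis vectors belonging to $v_l^{(j)}$ and $\xi_{l,j}$ the level $(l-1)(J+1)+j+1$. Give $u_l''$ the level of $v_l^{\rm in}$, and $u_l'$ the level of $v_l^{\rm out}$. The form $F$ couples only consecutive coordinates. By (3.1), $v_l(j-1)-v_l(j)$ is a multiple of $v_l^{(j-1)}-v_l^{(j)}$. Since the Helmert vectors are orthogonal, (ii) follows. □

The next lemma embeds a model in Euclidean space. Each node is spread over many coordinates, and the coordinates of a node are decided only when its Helmert vector is needed.

**Lemma 3.5.** *Consider a disjoint union of ordered weighted sets whose last nodes have weight $1$. Suppose that it has $\nu$ nodes and total weight $w_0$. Let $L\ge1$, and let $d,N$ be positive integers such that every $Nw(j)$ is an integer and*

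$$Nw(j)\ge1600L^2,\qquad N-1\ge3200L^2\nu(d+\nu). \tag{3.10}$$

*The images in $R^{Nw_0}$ of the normalized Helmert vectors are to be chosen one at a time, respecting the order within each set. Before each choice an opponent may present vectors of $R^{Nw_0}$, at most $d$ in total.*

*The choices can be made so that they define an isometry $V$, each image is orthogonal to all vectors presented before it, and the following holds. If $D$ is a multiplication operator and $G$ is self-adjoint, with*

$$L^{-2}I\le D\le I,\qquad D/6\le G\le176L^2D,$$

*then there is a diagonal matrix $\Delta$ with $L^{-2}I\le\Delta\le I$ for which $\tilde G=I+V(G-I)V^*$ satisfies*

$$\Delta/8\le\tilde G\le186L^2\Delta,\qquad \tfrac12\le\tilde G_{jj}\le2. \tag{3.11}$$

*Proof.* Put $\delta=1/(40L)$. Reserve for each ordered set its own coordinates, $N$ times its weight in number. Together with $V$ we construct a sign $\epsilon_i$ for each coordinate $i$, and a map $\pi$ that sends each coordinate to a node of its set, with $|\pi^{-1}(j)|=Nw(j)$. They define an auxiliary isometry

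$$(V_0u)_i=N^{-1/2}\epsilon_i\,u(\pi(i)).$$

Within one ordered set, $V_0h_0$ depends only on the signs. The vector $V_0h_j$ depends only on the signs and on $\pi^{-1}(1),\dots,\pi^{-1}(j)$.

Suppose that it is the turn of $q=h_j/\|h_j\|$. Let $\Pi$ be the orthogonal projector onto the span of all vectors presented and all images chosen so far. Its rank is at most $d+\nu$.

If $j=0$, consider independent random signs on the coordinates of the set. There are at least $N$ such coordinates, so the second moment matrix of $V_0q$ is at most $I/N$.

If $j\ge1$, the set has $N'\ge N$ coordinates not yet assigned to a node. Consider a uniformly random choice of $\pi^{-1}(j)$ among them. Apart from the fixed signs, $V_0q$ is a random permutation of a unit vector with $N'$ entries and zero sum. Such a vector has second moment matrix $(I-\mathbf 1\mathbf 1^t/N')/(N'-1)$, where $\mathbf 1$ is the vector of ones.

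In both cases the mean of $\|\Pi V_0q\|^2$ is at most $(d+\nu)/(N-1)\le\delta^2/(2\nu)$. Fix a choice that does not exceed the mean, and set

$$Vq=\frac{(I-\Pi)V_0q}{\|(I-\Pi)V_0q\|}.$$

Then $\|Vq-V_0q\|^2\le2\|\Pi V_0q\|^2\le\delta^2/\nu$. When all choices have been made, $V$ is an isometry with the required orthogonality, and $\|V-V_0\|\le\delta$.

Let $\Delta_{ii}=D(\pi(i))$, so that $\Delta V_0=V_0D$. For every $z$,

$$\|D^{1/2}V^*z\|\le\|\Delta^{1/2}z\|+\delta\|z\|\le\tfrac{41}{40}\|\Delta^{1/2}z\|,$$

$$\|D^{-1/2}V^*z\|\le\|\Delta^{-1/2}z\|+L\delta\|z\|\le\tfrac{41}{40}\|\Delta^{-1/2}z\|.$$

Since $\tilde G^{\pm1}=I-VV^*+VG^{\pm1}V^*$, it follows that

$$\tilde G\le I+176L^2VDV^*\le186L^2\Delta,\qquad \tilde G^{-1}\le I+6VD^{-1}V^*\le8\Delta^{-1}.$$

Finally, let $z$ be the $i$th coordinate vector. Then $\|V_0^*z\|^2=1/(Nw(\pi(i)))\le\delta^2$, so $\|V^*z\|\le2\delta$. As $\|G-I\|\le176L^2$, we obtain $|\tilde G_{ii}-1|\le0.44$. □

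The diagonal of $\tilde G$ could still betray $\Delta$ to a method that knows it exactly. The last lemma removes this information.

**Lemma 3.6.** *In Lemma 3.5, let $L$ be an integer and put $M=352L^2$. Let $W=(\mathbf 1\mathbf 1^t-I)/M$ have order $M+1$, and define*

$$\mathcal A=I+W\otimes(\tilde G-I),\qquad E=(M+1)^{-1/2}\,\mathbf 1\otimes V.$$

*Then $E$ is an isometry, $\mathcal AE=EG$, and $\mathcal A$ has unit diagonal. Moreover, $\hat{\mathcal A}\le\mathcal A\le1500L^2\hat{\mathcal A}$ for $\hat{\mathcal A}=(I\otimes\Delta)/8$.*

*Proof.* The first three assertions hold because $V$ is an isometry, $W\mathbf 1=\mathbf 1$, and $W$ has zero diagonal.

The other eigenvalues of $W$ equal $-1/M$. Diagonalizing $W$ leaves $I\otimes\Delta$ unchanged and turns $\mathcal A$ into the direct sum of $\tilde G$ and $M$ copies of $I-(\tilde G-I)/M$. These copies lie between $\frac12I$ and $\frac32I$. Thus every summand lies between $\Delta/8$ and $186L^2\Delta$. □

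We can now prove the results of section 2, beginning with the positive definite case.

*Proof of Theorem* 2.2. Put

$$L=\lfloor\sqrt{\kappa/1500}\rfloor,\qquad k=\lfloor T/L\rfloor+1.$$

Then $L\ge2$ and $L^2\ge\kappa/3375$. Let $G,h,\bar u$ be as in Lemma 3.1 for $2k$ plain cells, and give the Helmert vectors consecutive levels. The operator $G$ is local by (3.5) and (3.7), and $h$ has level $1$.

Apply Lemmas 3.5 and 3.6 with $d=p(M+1)(T+1)$ and the least admissible $N$. The weights are multiples of $1/L$, so the dimension is polynomial in $\kappa,T,p$. The system will be $A=\mathcal A$, $f=Eh$. By Lemma 3.6 it belongs to $\mathcal S(\kappa)$, and its solution is $x=E\bar u$.

We construct $V$ while the method runs. First choose the image of level $1$, which determines $f$. Suppose that the images of levels $1,\dots,i$ have been chosen when the method selects the vectors of step $i$. Present the $M+1$ blocks of each of these vectors, and then choose the image of level $i+1$.

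If $z$ is one of these blocks, the images of all levels above $i$ are orthogonal to it, however the construction continues. Hence $V^*z$ is already determined and involves only levels up to $i$. By locality, $V(G-I)V^*z$ is determined as well. So step $i$ can be answered with the true products of the final matrix $A$.

After step $T$, present the blocks of $x_T$ and choose all remaining images. Since the method is deterministic, running it on the completed system reproduces the same steps and the same output.

The function $E^*x_T$ involves only levels up to $T+1\le kL$. It therefore vanishes on the last $k$ cells. The range of $E$ is invariant under $A$, so (3.6) yields

$$\|x-x_T\|_A\ge\|\bar u-E^*x_T\|_G\ge2^{-1/2}\exp(-\sqrt5\,k/L)\,\|x\|_A.$$

The theorem follows from $k/L\le T/L^2+\frac12$ and $2^{-1/2}\exp(-\sqrt5/2)>\frac15$. □

*Proof of Theorem* 2.1. Put

$$L=\lfloor\sqrt{\kappa_1/1500}\rfloor,\qquad K=\lfloor\sqrt{\kappa_2/1500}\rfloor,\qquad k=\lfloor T/(KL^2)\rfloor+1,$$

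and take the model of Lemma 3.4. Let $h$ be the indicator function of the first slow cell, and let $C_0\bar v=h$.

We apply Lemma 3.5 twice. On $X$ we use the parameter $L$ and $d=p(M+1)(T+1)$, and call the isometry $V$. On $Y$ we use the parameter $K$ and $d=2p(T+1)$, and call the isometry $U:Y\to R^m$. All weights are multiples of $1/(2KL\sigma)$, so the least admissible values of $N$ give polynomial dimensions.

Let $\mathcal A$ and $E$ be given by Lemma 3.6 with $G=A_0$. Define

$$A=\begin{pmatrix}\mathcal A&0\\0&I_m\end{pmatrix},\qquad B=\begin{pmatrix}EB_0U^*\\ I_m-UU^*\end{pmatrix},\qquad f=0,\qquad g=-Uh.$$

Since $E^*\mathcal A^{-1}E=A_0^{-1}$, the Schur complement is

$$C=I+U(C_0-I)U^*.$$

Lemma 3.6 gives the conditions on $A$ in (1.2) and (2.1). Lemmas 3.1, 3.3 and 3.5 give those on $C$. The system thus belongs to $\mathcal P(\kappa_1,\kappa_2)$. Its solution is $y=U\bar v$, $x=-A^{-1}By$, and hence

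$$|||\{x,y\}|||^2=2\|\bar v\|_{C_0}^2. \tag{3.12}$$

First choose the images of level $1$ under $U$ and $V$. This determines $g$. Suppose that levels $1,\dots,i$ have been treated, and let $\{u,v\}$ be a pair selected in step $i$. Split $u$ into its first $M+1$ blocks and its last block in $R^m$. Present the first blocks in the construction of $V$. Present the last block and $v$ in the construction of $U$. After doing this for all $p$ pairs, choose the images of level $i+1$.

Applying $V^*$ or $U^*$ to a presented vector now gives a known function involving only levels up to $i$. The operators $A_0$, $B_0$ and $B_0^*$ are local. Hence $Au$, $Bv$ and $B^tu$ are determined, and they agree with the final matrices.

After step $T$, present $y_T$ in the construction of $U$ and complete both isometries. As before, the method behaves identically on the completed system.

Each slow cell occupies more than $KL^2$ levels, and $T+1\le kKL^2$. So $U^*y_T$ vanishes on the last $k$ cells. By (3.6) and (3.12),

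$$\|y-y_T\|_C\ge\|\bar v-U^*y_T\|_{C_0}\ge\tfrac12\exp(-\sqrt5\,k/K)\,|||\{x,y\}|||.$$

Finally, $k/K\le T/(K^2L^2)+\frac12$, $K^2L^2\ge\kappa_1\kappa_2/3375^2$, and $\frac12\exp(-\sqrt5/2)>\frac17$. □

*Proof of Theorem* 2.3. The operator $\mathcal M$ is self-adjoint in $[\cdot,\cdot]$. For $z=\{u,v\}$ put $\zeta=u+A^{-1}Bv$. Expansion gives

$$[\mathcal Mz,z]=((A-\alpha I)A\zeta,\zeta)+\alpha\|v\|_C^2. \tag{3.13}$$

Using $\|A^{-1}Bv\|_{A-\alpha I}\le\|v\|_C$ and $A\ge2\alpha I$, we obtain

$$[z,z]\le2\|\zeta\|_{A-\alpha I}^2+3\|v\|_C^2\le\frac3\alpha[\mathcal Mz,z],$$

$$[\mathcal Mz,z]\le2\lambda_2\|u\|_{A-\alpha I}^2+3\lambda_2\|v\|_C^2\le\frac{3\lambda_2\mu_2}{\mu_1}[z,z].$$

Thus $\mathcal M$ is positive definite with condition number at most $18\chi$. Also, (3.13) gives

$$|||z|||^2\le2\|\zeta\|_A^2+3\|v\|_C^2\le\frac3\alpha[\mathcal Mz,z]. \tag{3.14}$$

Let $j$ be the number of iterations in Step 1, and let $\mathcal T_{2j+1}$ be the Chebyshev polynomial of degree $2j+1$. With $\tau=\sqrt{\lambda/\lambda_2}$, the function

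$$\phi(\lambda)=\frac{(-1)^j\,\mathcal T_{2j+1}(\tau)}{(2j+1)\tau}$$

is a polynomial of degree $j$ with $\phi(0)=1$. On $[0,\lambda_2]$ it satisfies $\lambda\phi(\lambda)^2\le\lambda_2/(2j+1)^2\le\alpha/2$. Therefore

$$\|f-Ax_0\|^2\le\frac\alpha2\|f\|_{A^{-1}}^2\le\alpha\,|||\{x,y\}|||^2.$$

For the initial error $z_0=\{x-x_0,y\}$ we have $A\zeta=f-Ax_0$. So (3.13) gives $[\mathcal Mz_0,z_0]\le2\alpha|||\{x,y\}|||^2$. The usual conjugate gradient estimate and (3.14) now bound the relative error by $\sqrt{24}\exp(-2i/\sqrt{18\chi})$. □

*Proof of Corollary* 2.4. The lower bounds follow from Theorems 2.1 and 2.2, since $\log(1/(7\varepsilon))\ge\frac12\log(1/\varepsilon)$.

Each iteration of Algorithm 2.1 uses a bounded number of products. With (2.2), Step 1 takes $\lceil\kappa_1\rceil$ iterations and $\chi=4\kappa_1^2\kappa_2^2$. Theorem 2.3 then gives the first upper bound. The second is the conjugate gradient bound for $\mathrm{cond}(A)\le\kappa^2$. □

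We close this section with the limitations of these results. The constants have not been optimized and are large. The matrices are dense, as [18] shows they must be to some extent, and the method may access them only through products. The dimension is also large: for $T\ge\sqrt\kappa$, (3.10) gives $n=O(p\,\kappa^{5/2}T^3)$ in Theorem 2.2. We have not determined the smallest number of unknown weights for which the loss occurs. In particular, the theorems do not concern the setting of [8], where only two scalars are unknown.

The analysis in [8] also compares $\hat C$ with $B^t\hat A^{-1}B$ rather than with $C$. We have not determined the exact complexity under that convention. However, appending an uncoupled scalar constraint to the system of Theorem 2.2 gives a lower bound of order $\kappa_1\log(1/\varepsilon)$ with $\kappa_2=1$. A general square-root bound is therefore impossible there too.

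## 4. An example without normalization

One might hope for a method whose convergence bound is independent of all diagonal scalings, so that (2.1) is not needed. The following example shows that such a bound must grow linearly with the dimension, even when the optimally scaled matrix is almost the identity. The scalings in the example have a very large range.

**Proposition 4.1.** *Let $n\ge3$, $0<\delta<1$ and $f=\mathbf 1\in R^n$. For every deterministic method of width $1$ with $T\le n-2$ steps, there are a positive definite $A$ and a positive diagonal $\hat A$ such that*

$$\hat A\le A\le(1+\delta)\hat A,\qquad \|x-x_T\|_A\ge(1-\delta)\|x\|_A,\qquad x=A^{-1}f.$$

*Proof.* List the $T$ vectors selected by the method, then $x_T$, and then zero vectors, until there are $n$ in all. We process them by Gaussian elimination.

From the $i$th vector subtract a combination of $z_1,\dots,z_{i-1}$ so that it vanishes at the earlier pivots. If the result is zero, replace it by a coordinate vector with an unused index. Choose an entry of largest modulus as the $i$th pivot, and divide by it to obtain $z_i$.

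Number the coordinates in pivot order. Then $Z=(z_1,\dots,z_n)$ is unit lower triangular with entries of modulus at most $1$. The entries of $Z^{-1}$ have modulus at most $2^n$. Its $i$th row $\ell_i^t$ is known as soon as $z_i$ is chosen. Fix a large $\gamma$ in advance, and set

$$\Lambda=\mathrm{diag}(\gamma^{n-1},\dots,\gamma,1),\qquad A=Z^{-t}\Lambda^2Z^{-1}.$$

Since $Az_i=\gamma^{2(n-i)}\ell_i$, every product can be supplied when it is requested.

The off-diagonal entries of $\Lambda Z^{-1}\Lambda^{-1}$ have modulus at most $2^n/\gamma$. Hence $\Lambda^{-1}A\Lambda^{-1}\to I$ as $\gamma\to\infty$, uniformly over all methods. For large $\gamma$, a multiple of $\Lambda^2$ serves as $\hat A$.

The vectors $z_i$ are $A$-orthogonal, $z_n$ is a coordinate vector, and $x_T$ lies in the span of $z_1,\dots,z_{n-1}$. Consequently

$$\|x-x_T\|_A^2\ge(f,z_n)^2=1,\qquad \|x\|_A^2=\sum_{i=1}^n\gamma^{-2(n-i)}(f,z_i)^2\le1+n^3\gamma^{-2}.$$

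Both assertions hold once $\gamma$ is large enough in terms of $n$ and $\delta$. □
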